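# The Price of a Faster Local Solver: Tight Rates for Averaged Newton Directions in Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** Distributed Newton-type methods let each of $n$ workers run $R$ steps of an iterative solver on its own Hessian, and then average the results. DONE uses the Richardson iteration, whereas GIANT uses the locally faster conjugate gradient (CG) method. We determine what this choice costs on heterogeneous data. For quadratic losses with condition number $\kappa$ and exact line search, averaged Richardson iterates never have a worse guarantee than gradient descent. Averaged CG iterates need

$$\Theta\big(\kappa\min\{n,\,1+\sqrt\kappa/R\}\log(1/\epsilon)\big)$$

iterations in the worst case, for every $R\ge2$. Taking two local CG steps instead of one can therefore raise the complexity from $\kappa$ to $\kappa^{3/2}$. The lower bound holds along an entire trajectory and covers other terminating Krylov solvers, including MINRES. We also show that the slowdown disappears if each worker divides its direction by its inner product with the gradient. This rule has no parameters, and its per-iteration guarantee is optimal, up to a constant, among all weightings of the local directions.

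**Index Terms—** Federated learning, distributed Newton methods, Richardson iteration, conjugate gradient, worst-case complexity.

---

Edge workers cannot afford to exchange Hessians. A common alternative is to broadcast the global gradient, let each worker approximately solve a Newton system with its local Hessian, and average the solutions. GIANT [2] solves these systems with CG. DONE, proposed by Dinh et al. [1], uses the Richardson iteration with a step size common to all workers.

On one machine, the second choice looks wasteful. After $R$ Hessian-vector products, both methods return a vector in the same Krylov space, and CG returns the best one in the energy norm. Yet the experiments in [1], which give the methods equal local budgets on non-i.i.d. data, rank DONE above GIANT. This suggests a question: *can a better local solver produce a worse average, and if so, by how much?*

The answer is not visible at either extreme. One CG step gives gradient descent (GD), and exact local solves have a guarantee at least as good as that of GD. All of the loss occurs in between. Our contributions are as follows.

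- We bound the rate of averaged CG in terms of $n$, $R$, $\kappa$ and the Hessian variance $\nu$ used in [1]. For arbitrary heterogeneity, this improves the $O(\kappa^2)$ bound given by the standard angle argument to $O(\kappa\min\{n,1+\sqrt\kappa/R\})$.
- We construct a fixed quadratic problem on which this rate is attained at every iteration. For $R$ at least logarithmic in $\kappa$, we also show that the dependence of the per-iteration bound on $\nu$ is sharp.
- We prove that two designs avoid the slowdown: the common Richardson iteration of DONE, and a normalized average. The latter keeps the local speed of CG and allows workers to use different budgets.

## I. Related Work

**Averaged Newton-type methods.** The analysis of GIANT [2] assumes randomly partitioned data and local systems solved to a prescribed accuracy, which takes on the order of $\sqrt\kappa$ CG steps, up to a logarithm. Mahajan et al. [3] combine arbitrary local descent directions with a line search and prove linear convergence from an angle condition. Such an argument yields $O(\kappa^2)$ for truncated CG (Section II-B). We know of no better bound for heterogeneous data, and of no earlier lower bound above order $\kappa$.

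Local directions have been modified before for other purposes. DINO [4] constrains their inner products with the gradient to ensure descent. FedNova [5] normalizes updates by the amount of local work, and determinantal averaging [6] reweights Newton steps to remove statistical bias.

**Methods using Hessian similarity.** DANE [7] and SCAFFOLD [8], [9] benefit from similar local Hessians. S-DANE [10] needs $O((1+\sqrt\nu/\lambda)\log(1/\epsilon))$ rounds for $\lambda$-strongly convex losses, using a local regularizer that is tuned or searched for. Its accelerated version replaces $\sqrt\nu/\lambda$ by its square root. We study unregularized averaging without server momentum, and do not improve on those accelerated rates.

**Iterative linear solvers.** An inner CG loop is a nonlinear preconditioner, and variable preconditioning can destroy the acceleration of an outer CG loop [11], [12]. The loss found here is caused by averaging and takes the rate below that of GD. Our proofs draw on the orthogonality and monotonicity properties of CG [13], [14], the zigzag orbits of steepest descent [15], and Nesterov's chain construction [16]. One construction exploits the sensitivity of CG to small perturbations, which is familiar from finite-precision analysis [17].

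## II. Averaging Approximate Newton Directions

### A. Optimization Problem

There are $n\ge2$ workers, and $\operatorname{avg}$ denotes $\frac1n\sum_{i=1}^n$. The goal is to find the minimizer $w^*$ of $f=\operatorname{avg}f_i$. Norms are Euclidean or spectral, and $\|x\|_B^2=\langle x,Bx\rangle$.

**Assumption 1.** Each $f_i$ is twice continuously differentiable. At every $w$, the matrices $A_i=\nabla^2f_i(w)$ and $A=\operatorname{avg}A_i$ satisfy

$$\lambda I\preceq A_i\preceq LI,\qquad \|\operatorname{avg}A_i^2-A^2\|\le\nu,$$

where $\lambda>0$ and $\kappa=L/\lambda\ge2$.

Since $\operatorname{avg}A_i^2-A^2=\operatorname{avg}(A_i-A)^2$, the choice $\nu=L^2$ places no restriction on heterogeneity.

Let $g=\nabla f(w)\neq0$. We measure the quality of a direction $d$ by

$$\Gamma(d)=\frac{E\,\|d\|_A^2}{\langle g,d\rangle^2}\ge1,\qquad E=\langle g,A^{-1}g\rangle,$$

with $\Gamma(d)=\infty$ if $\langle g,d\rangle=0$. For quadratic $f$, an exact line search along $d$ multiplies $f(w)-f(w^*)$ by exactly $1-1/\Gamma(d)$. The Newton direction has $\Gamma=1$, and the worst-case value for GD is $(\kappa+1)^2/(4\kappa)$.

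### B. Challenges to Averaging

A local CG direction $d_i$ satisfies $\langle g,d_i\rangle\ge\|g\|^2/L$ and $\langle g,d_i\rangle\ge\lambda\|d_i\|^2$. Both inequalities survive averaging. They show that the squared cosine between $g$ and the average is at least $1/\kappa$, and hence that $\Gamma\le\kappa^2$.

Some loss relative to GD is real when workers make unequal progress. Take $\lambda=1$, $n=\sqrt\kappa$, and Richardson step size $1/\kappa$. Let $n-1$ workers hold $\operatorname{diag}(1,\kappa)$ and take one step. Let the last hold $\operatorname{diag}(\sqrt\kappa,1)$ and take $\kappa$ steps. The average direction is $Pg$, where $P$ is diagonal and

$$(PA)_{11}\le4/\kappa,\qquad (PA)_{22}\ge\sqrt\kappa/4.$$

The condition number has grown to at least $\kappa^{3/2}/16$. One worker moves far along a direction that is flat for it and steep for everyone else, which forces a short global step. We will show that CG creates this imbalance even when all budgets are equal.

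### C. Review of Local Solvers

Worker $i$ approximately solves $A_ix=g$, starting from zero. The Richardson iteration is $x\leftarrow x+\alpha(g-A_ix)$. The $R$-step CG iterate minimizes $\|x-A_i^{-1}g\|_{A_i}$ over

$$\mathcal K_R(A_i,g)=\operatorname{span}\{g,A_ig,\dots,A_i^{R-1}g\}.$$

For a local output $d_i$, write $e_i=\langle g,d_i\rangle$ and $E_i=\langle g,A_i^{-1}g\rangle$.

**Definition 1.** The direction $d_i$ is *$k$-admissible* if

$$\|d_i\|_{A_i}^2\le e_i,\qquad e_i\ge E_i/k,\qquad \lambda E_i\|d_i\|^2\le e_i^2. \tag{1}$$

The third inequality says that a worker that has achieved little of its possible progress also returns a short vector. The angle argument does not use this information.

**Lemma 1.** *The $R$-step Richardson iterate with $0<\alpha\le1/L$ is $(1+\frac1{\alpha\lambda R})$-admissible. The $R$-step CG iterate is $(1+\frac{\kappa}{4R^2})$-admissible.*

All proofs are in Section VI.

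### D. The Algorithm

**Algorithm 1.** For $t=0,1,\dots$:

1. The aggregator collects the local gradients and broadcasts $g=\nabla f(w_t)$. It stops if $g=0$.
2. Each worker computes an approximate solution $d_i$ of $\nabla^2f_i(w_t)x=g$.
3. The aggregator forms one of
$$d=\operatorname{avg}d_i\quad\text{(plain)},\qquad d=\operatorname{avg}\frac{d_i}{\langle g,d_i\rangle}\quad\text{(normalized)}.$$
4. It sets $w_{t+1}=w_t-\eta_td$, where $\eta_t$ minimizes $f(w_t-\eta d)$.

Plain averaging gives the direction of DONE with Richardson and that of GIANT with CG. We use exact line search throughout, so that the comparison concerns directions only. For quadratics, it costs one more exchange, in which worker $i$ returns the scalar $\langle d,A_id\rangle$. Normalization requires no communication.

**Theorem 1.** *Suppose all workers take $R$ Richardson steps with the same $0<\alpha\le1/L$. Then the plain average satisfies*

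$$\Gamma(d)\le\frac{(K+1)^2}{4K},\qquad K=\min\Big\{\kappa,\ 1+\frac1{\alpha\lambda R}+\frac{\sqrt\nu}{\lambda}\Big\}.$$

Two remarks are in order.

- Since $K\le\kappa$, the guarantee is never worse than that of GD, including the constant.
- With a line search, the restriction $\alpha\le1/R$ of [1] is unnecessary. For $\alpha=1/L$, the bound has the form known for SCAFFOLD on quadratics [8].

## III. Convergence and Complexity Analysis

### A. Convergence Analysis

**Theorem 2.** *Suppose every $d_i$ is $k$-admissible, and let $s=\min\{n,\sqrt k\}$. Then the plain average satisfies*

$$\Gamma(d)\le\min\Big\{s\kappa,\ k+2s^{3/2}\frac{\sqrt\nu}{\lambda}\Big\}. \tag{2}$$

**Theorem 3.** *Under the same hypothesis, the normalized average satisfies*

$$\Gamma(d)\le\min\Big\{\kappa,\ k+\frac{\sqrt\nu}{\lambda}\Big\}. \tag{3}$$

Normalization thus removes every factor of $s$. It does so by giving less weight to the workers that report more progress. Both theorems allow workers to mix CG and Richardson and to choose their own budgets.

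The following standard argument (see [18]) transfers these bounds to non-quadratic losses.

**Lemma 2.** *Suppose $\nabla^2f$ is $M$-Lipschitz and $\langle g,d\rangle>0$. Put $\Delta_t=f(w_t)-f(w^*)$ and $\omega_t=\min\{\kappa,1+M\sqrt{8\Delta_t/\lambda^3}\}$. Then*

$$\Delta_{t+1}\le\Big(1-\frac1{\omega_t^2\,\Gamma(d)}\Big)\Delta_t.$$

All variants therefore converge globally and linearly, and their guarantees approach the quadratic ones as $\omega_t\to1$.

### B. Complexity Analysis

From here through Section IV, and in Sections VI-D to VI-F, we use the CG values

$$k=1+\frac{\kappa}{4R^2},\qquad s=\min\{n,\sqrt k\}. \tag{4}$$

The symbols $c_0,C_0$ denote positive absolute constants. The main lower bound uses only three properties of CG.

**Definition 2.** An *$R$-step terminating solver* maps a positive definite $B$ and a vector $g$ to $x=\mathcal S(B,g)\in\mathcal K_R(B,g)$, and satisfies:

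- **(S1)** $\mathcal S(QBQ^\top,aQg)=aQ\,\mathcal S(B,g)$ for orthogonal $Q$ and $a>0$.
- **(S2)** Either $\|x-B^{-1}g\|_B\le\|B^{-1}g\|_B$ or $\|g-Bx\|\le\|g\|$.
- **(S3)** $x=B^{-1}g$ whenever $B$ has at most two distinct eigenvalues.

CG and MINRES are such solvers for every $R\ge2$.

**Theorem 4.** *Fix $n\ge2$, $R\ge2$, $\kappa\ge2$ and an $R$-step terminating solver. There are quadratics in dimension at most $6R+1$, satisfying Assumption 1 with $\nu=C_0L^2/s$, and a point $w_0\ne w^*$, for which plain averaging gives*

$$\Delta_t=\Big(\frac{K-1}{K+1}\Big)^{2t}\Delta_0\quad\text{for all }t\ge0,\qquad K\ge1+c_0s\kappa.$$

Since $\ln\frac{K+1}{K-1}\le\frac2{K-1}$, Theorems 2 and 4 give our main conclusion.

**Corollary 1.** *For $R\ge2$, $\epsilon\le1/2$ and unrestricted heterogeneity, the worst-case number of iterations that plainly averaged $R$-step CG needs to reach $\Delta_t\le\epsilon\Delta_0$ on quadratics is*

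$$\Theta\big(\kappa\min\{n,1+\sqrt\kappa/R\}\log(1/\epsilon)\big).$$

For a single iteration, the dependence on $\nu$ is also sharp.

**Theorem 5.** *Fix $n\ge2$, $R\ge2$, $\kappa\ge2$ and $\nu\ge0$, and let every worker use $R$-step CG.*

*(a) There are quadratics satisfying Assumption 1 and a point at which every $d\in\operatorname{span}\{d_1,\dots,d_n\}$ has $\Gamma(d)$ at least $c_0$ times the right side of (3).*

*(b) If $R\ge7\ln(8\kappa)+4$, there are such quadratics and a point at which the plain average has $\Gamma(d)$ at least $c_0$ times the right side of (2).*

By part (a), even weights chosen with full knowledge of the Hessians cannot improve on the per-iteration guarantee of normalization by more than a constant.

### C. Comparison of the Methods

**Table I.** Iteration bounds on quadratics, omitting constants and the factor $\log(1/\epsilon)$.

| Method | Any heterogeneity | Variance at most $\nu$ |
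|---|---|---|
| GD | $\kappa$ | $\kappa$ |
| Richardson with $\alpha=1/L$, plain (DONE) | $\kappa$ | $1+\kappa/R+\sqrt\nu/\lambda$ |
| CG, plain (GIANT), angle argument | $\kappa^2$ | $\kappa^2$ |
| CG, plain (GIANT), this paper | $s\kappa$ | $1+\kappa/R^2+s^{3/2}\sqrt\nu/\lambda$ |
| CG, normalized | $\kappa$ | $1+\kappa/R^2+\sqrt\nu/\lambda$ |

Replacing Richardson by CG reduces the truncation term from $\kappa/R$ to $\kappa/R^2$, but multiplies the heterogeneity term by $s^{3/2}$. Normalization keeps the first effect and removes the second. On quadratics, it attains the trade-off between rounds and local steps of non-accelerated S-DANE [10], with no regularizer and no knowledge of $\lambda$, $L$ or $\nu$.

## IV. Examples and Discussion

**Effect of $R$.** Take $R=2$, $n\ge\sqrt\kappa$ and large $\kappa$ in Theorem 4. On the resulting 13-dimensional problem, halving the error takes $O(\kappa)$ iterations with one local CG step and $\Theta(\kappa^{3/2})$ with two. With exact local solves it takes $O(\sqrt\kappa)$, as shown at the end of Section VI-E.

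**Effect of $n$ and $\nu$.** The slowdown relative to the GD bound is at most of order $n$, so it requires many workers. It does not require heterogeneity comparable to $L$. Suppose $n\ge\sqrt\kappa/R$ and $7\ln(8\kappa)+4\le R\ll\sqrt\kappa$. Then a single iteration can already be worse than the GD bound when $\sqrt\nu/\lambda\gg\kappa^{1/4}R^{3/2}$.

**Limitations.** These are worst-case results with unoptimized constants, and we do not claim that they explain the particular experiments in [1]. Theorem 4 concerns exact line search without momentum. For $\nu\ll L^2/s$, we prove sharpness of (2) only for one iteration, and only when $R$ is at least logarithmic in $\kappa$.

## V. Conclusion

The best local solver need not give the best average. A common Richardson iteration always retains the guarantee of GD, whereas plainly averaged CG can lose a factor of order $\min\{n,1+\sqrt\kappa/R\}$, and no more. One scalar normalization at each worker removes this loss. Whether the slowdown can persist under a flexible CG iteration at the aggregator remains open.

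## VI. Proofs

### A. Proof of Lemma 1

*Richardson.* The output is $d_i=\pi(A_i)g$, where $\pi(x)=\alpha\sum_{j<R}(1-\alpha x)^j$. On $[\lambda,L]$, the function $\pi$ is positive and nonincreasing, while $x\pi(x)=1-(1-\alpha x)^R$ is nondecreasing and at most 1. With $k_0=1/(\lambda\pi(\lambda))$, it follows that

$$\|d_i\|_{A_i}^2\le e_i,\qquad e_i\ge\frac{E_i}{k_0},\qquad \|d_i\|^2\le\frac{e_i}{\lambda k_0}. \tag{5}$$

These inequalities imply (1). Finally, $(1-\alpha\lambda)^R\le(1+\alpha\lambda R)^{-1}$ gives $k_0\le1+1/(\alpha\lambda R)$.

*CG.* Let $x_0=0,x_1,\dots,x_N=A_i^{-1}g$ be the iterates up to termination. Put $r_j=g-A_ix_j$ and $a_j=\langle g,x_j\rangle$. Optimality gives $r_j\perp\mathcal K_j$. Hence $r_0,\dots,r_{m-1}$ form an orthogonal basis of $\mathcal K_m$ for $m\le N$, and

$$a_j=\|x_j\|_{A_i}^2=E_i-\|x_j-x_N\|_{A_i}^2.$$

This proves the first inequality in (1) and shows that $a_j$ is nondecreasing.

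The classical Chebyshev bound for CG states that $E_i-e_i\le E_i/\cosh^2(R\ell)$, where $\cosh\ell=\frac{\kappa+1}{\kappa-1}$. Since $\sinh(R\ell)\ge R\sinh\ell\ge2R/\sqrt\kappa$,

$$E_i/e_i\le1+\sinh^{-2}(R\ell)\le1+\kappa/(4R^2).$$

For $j<m\le N$, the relation $r_m\perp x_j$ gives $\langle r_j,x_m\rangle=a_m-a_j$. Therefore

$$\frac{\|x_m\|^2}{a_m^2}=\sum_{j<m}\frac{(1-a_j/a_m)^2}{\|r_j\|^2}.$$

The right side is nondecreasing in $m$. It is thus at most its final value, $\|A_i^{-1}g\|^2/E_i^2\le1/(\lambda E_i)$. This is the third inequality in (1). ∎

### B. Proofs of Theorems 1–3

We begin with two inequalities. For $x=A^{-1}g$, Cauchy–Schwarz gives $E^2/E_i\le\langle x,A_ix\rangle$. Averaging, and then comparing arithmetic and harmonic means, yields

$$\operatorname{avg}E_i^{-1}\le E^{-1},\qquad \operatorname{avg}E_i\ge E,\qquad E_i\ge E/n. \tag{6}$$

Next, let $u_1,\dots,u_n$ be any vectors, with mean $u$ and $q^2=\operatorname{avg}\|u_i\|^2$. Expanding around $u$ and using $\operatorname{avg}(u_i-u)=0$,

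$$\operatorname{avg}\|u_i\|_{A_i}^2\ge\|u\|_A^2+2\operatorname{avg}\langle(A_i-A)u,u_i-u\rangle.$$

The last term has absolute value at most $2\sqrt\nu\,\|u\|\sqrt{q^2-\|u\|^2}$. Hence

$$\|u\|_A^2\le\operatorname{avg}\|u_i\|_{A_i}^2+\sqrt\nu\,\min\{q^2,\ 2q\|u\|\}. \tag{7}$$

*Theorem 1.* Here $d=Pg$, with $P=\operatorname{avg}\pi(A_i)\succ0$. Inequalities (5)–(7) hold for every $g$. They give $P\succeq A^{-1}/k_0$ and

$$\|Pg\|_A^2\le\min\Big\{\frac{\kappa}{k_0},\ 1+\frac{\sqrt\nu}{\lambda k_0}\Big\}\langle g,Pg\rangle\le\frac K{k_0}\langle g,Pg\rangle.$$

Thus $G=P^{1/2}AP^{1/2}$ has spectrum in $[1/k_0,K/k_0]$. The Kantorovich inequality states that

$$\langle x,Gx\rangle\langle x,G^{-1}x\rangle\le\frac{(K+1)^2}{4K}\|x\|^4.$$

Taking $x=P^{1/2}g$ proves the theorem. ∎

*Theorem 2.* Let $\bar e=\operatorname{avg}e_i=\langle g,d\rangle$. By (1) and (6), $E/\bar e\le k$. Define

$$\tau=\frac{\bar e}{\sqrt{\lambda E}},\qquad a=\operatorname{avg}\|d_i\|,\qquad q^2=\operatorname{avg}\|d_i\|^2,$$

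so that $\Gamma(d)=\|d\|_A^2/(\lambda\tau^2)$. We claim that

$$a\le\sqrt s\,\tau,\qquad q\le s\tau. \tag{8}$$

From $e_i^2\le E_i\|d_i\|_{A_i}^2\le E_ie_i$ we get $e_i\le E_i$. Consequently,

$$\sqrt\lambda\,\|d_i\|\le e_iE_i^{-1/2}\le e_i^{3/4}E_i^{-1/4}.$$

Hölder's inequality and (6) give $\sqrt\lambda\,a\le\bar e^{3/4}E^{-1/4}$, so $a\le k^{1/4}\tau$. Also $\lambda q^2\le\bar e$, so $q\le k^{1/2}\tau$.

On the other hand, (1) and $E_i\ge E/n$ give $a\le\sqrt n\,\tau$, and then $q\le\sqrt n\,a\le n\tau$. This proves (8).

The first bound in (2) now follows from $\|d\|_A^2\le La^2$. The second follows from (7), which gives $\|d\|_A^2\le\bar e+2\sqrt\nu\,aq$. ∎

*Theorem 3.* Put $u_i=d_i/e_i$, so that $d=\operatorname{avg}u_i$, $\langle g,d\rangle=1$ and $\Gamma(d)=E\|d\|_A^2$. By (1) and (6),

$$\operatorname{avg}\|u_i\|_{A_i}^2\le\operatorname{avg}\frac{k}{E_i}\le\frac kE,\qquad \operatorname{avg}\|u_i\|^2\le\operatorname{avg}\frac1{\lambda E_i}\le\frac1{\lambda E}.$$

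The second inequality and $A\preceq LI$ give $\Gamma(d)\le\kappa$. Substituting both into (7) gives the other bound. ∎

### C. Proof of Lemma 2

The convex set $\{f\le f(w_t)\}$ has diameter at most $\sqrt{8\Delta_t/\lambda}$. On this set, therefore, $\omega_t^{-1}A\preceq\nabla^2f\preceq\omega_tA$. The lower inequality, applied on the segment from $w_t$ to $w^*$, gives $\Delta_t\le\omega_tE/2$.

The segment from $w_t$ to $w_{t+1}$ lies in the same set. The upper inequality shows that $\eta_t\ge\eta':=\langle g,d\rangle/(\omega_t\|d\|_A^2)$. It also shows that the step $\eta'$ decreases $f$ by at least

$$\frac{\langle g,d\rangle^2}{2\omega_t\|d\|_A^2}=\frac{E}{2\omega_t\Gamma(d)}\ge\frac{\Delta_t}{\omega_t^2\Gamma(d)}.$$

The exact step decreases $f$ by at least as much. ∎

### D. Tools for the Lower Bounds

We set $\lambda=1$. This loses no generality, since $(B,g)\mapsto\lambda\mathcal S(\lambda B,g)$ is again a terminating solver. We take $f_i(w)=\frac12\langle w,A_iw\rangle$, and realize any desired gradient $g$ at $w_0=A^{-1}g$. Matrices of the form $B\oplus c$ act on $U\oplus\mathbb Rz$, where $z$ is a unit vector orthogonal to $U$. Let $J=I-2zz^\top$.

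**A zigzag orbit.**

**Lemma 3.** *Suppose $A=B\oplus c$, and conjugation by $J$ permutes the workers' Hessians. Let $g=b+\beta z$, with $b\in U$ and $\beta>0$. Put $E_0=\langle b,B^{-1}b\rangle$, and assume $K=cE_0/\beta^2>1$. If the plain average at $g$ is a positive multiple of*

$$d^\star=B^{-1}b+(E_0/\beta)z,$$

*then $\Delta_t=\theta^{2t}\Delta_0$ for all $t$, where $\theta=\frac{K-1}{K+1}$.*

*Proof.* We have $Ad^\star=b+K\beta z$, and therefore

$$g-\tfrac2{K+1}Ad^\star=\theta(b-\beta z)=\theta Jg.$$

This vector is orthogonal to $d^\star$, so it is the gradient after the exact line search. Thus $w_1=\theta Jw_0$. By (S1) and the symmetry of the Hessians, the iteration map commutes with $J$ and with positive scaling. Hence $w_t=\theta^tJ^tw_0$. Since $f(Jw)=f(w)$, the claim follows. ∎

**Workers that finish in two steps.**

**Lemma 4.** *Let $\sigma\ge10$ and $Y=a_1vv^\top+a_2zz^\top$, where $v\in U$ is a unit vector, $a_1,a_2>0$ and $a:=a_1+a_2\le2/5$. There are four symmetric matrices, each with at most two distinct eigenvalues and spectrum in $[1,2\sigma]$, whose mean is $\sigma I$ and whose inverses have mean $\sigma^{-1}I+Y$. Conjugation by $J$ permutes them.*

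*Proof.* Let $v_\pm=\sqrt{a_1/a}\,v\pm\sqrt{a_2/a}\,z$, and define $\rho\in(0,1)$ by $\rho^2/(1-\rho^2)=\sigma a$. Take

$$\sigma(I\pm\rho\,v_+v_+^\top),\qquad \sigma(I\pm\rho\,v_-v_-^\top).$$

Their mean is $\sigma I$. The inverses of the two pairs have means $\sigma^{-1}I+a\,v_\pm v_\pm^\top$, and these average to $\sigma^{-1}I+Y$. The smallest eigenvalue is

$$\sigma(1-\rho)\ge\frac{\sigma(1-\rho^2)}2=\frac1{2(\sigma^{-1}+a)}\ge1.$$

Finally, $J$ exchanges $v_+$ and $v_-$. ∎

**Workers that stall.** Let $U=\mathbb R^{6R}$, with coordinates $j=-3R+1,\dots,3R$ arranged in a cycle. Let $\mathcal L$ be the cycle Laplacian, let $\xi$ be the unit constant vector, and put

$$H=I+\frac\kappa8\mathcal L,\qquad h=\frac{\kappa}{72R^2}.$$

Then $H\xi=\xi$, and the spectrum of $H$ lies in $[1,1+\kappa/2]\subseteq[1,\kappa]$.

Suppose $b$ is supported on $|j|\le2R$. Every $x\in\mathcal K_R(H,b)$ then vanishes at coordinate $3R$. With that coordinate deleted, $\mathcal L$ has smallest eigenvalue $4\sin^2\frac{\pi}{12R}\ge\frac1{9R^2}$. Hence

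$$\langle x,Hx\rangle\ge h\|x\|^2\qquad\text{for all }x\in\mathcal K_R(H,b). \tag{9}$$

Let $\bar b$ be the normalized indicator of $\{|j|\le2R\}$. It satisfies $\langle\bar b,\xi\rangle^2\ge2/3$.

**The size of the minority.** Suppose $s>15000$. Then (4) gives $s\le\min\{n,\sqrt\kappa/R\}$. Designate $4\lceil15Rn/(4\sqrt\kappa)\rceil$ workers as the *minority*. Let $\delta$ be their fraction of all workers, and put $\sigma=1/\delta$. Then

$$\min\Big\{\frac n4,\frac{\sqrt\kappa}{30R}\Big\}\le\sigma\le\min\Big\{\frac n4,\frac{\sqrt\kappa}{15R}\Big\}.$$

In particular,

$$500\le s/30\le\sigma\le s,\qquad h\ge3\sigma^2. \tag{10}$$

If all majority workers have the same Hessian $A_\circ$, then $\operatorname{avg}(A_i-A)^2\preceq\operatorname{avg}(A_i-A_\circ)^2$. Consequently,

$$\|\operatorname{avg}A_i^2-A^2\|\le\delta\max_i\|A_i-A_\circ\|^2. \tag{11}$$

### E. Proof of Theorem 4

*Case $s\le15000$.* In $\mathbb R^2$, give $\operatorname{diag}(1,\kappa)$ to a fraction $\phi=\lfloor n/2\rfloor/n\in[1/3,1/2]$ of the workers, and give $I$ to the rest. By (S3), the average is $Pg$ with $P=\operatorname{diag}(1,p)$ and $p=1-\phi+\phi/\kappa$. Lemma 3 applies to $g=(1,p^{-1/2})$, with

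$$K=p(1-\phi+\phi\kappa)=1+\phi(1-\phi)\frac{(\kappa-1)^2}{\kappa}\ge1+\frac\kappa{18}.$$

The variance is at most $\kappa^2$. Since $s$ is bounded, this suffices.

*Case $s>15000$.* Give the majority the Hessian $H\oplus\kappa$. The minority will consist of equally many copies of four matrices from Lemma 4, with $Y$ still to be chosen. Their spectra lie in $[1,2\sigma]\subseteq[1,\kappa]$. Whatever $Y$ is,

$$A=B\oplus c,\qquad B=(1-\delta)H+I,\qquad c=(1-\delta)\kappa+1\ge\kappa/2.$$

Set $b=\bar b$, $\beta=11\sqrt\delta\le1$ and $g=b+\beta z$. Since $B\succeq I$ and $B\xi=(2-\delta)\xi$,

$$\|B^{-1}b\|\le1,\qquad 1/3\le E_0\le1.$$

Let $x=\mathcal S(H\oplus\kappa,g)$ be the majority's output, which does not depend on $Y$. Its $U$-component lies in $\mathcal K_R(H,b)$, and $\kappa\ge h$. By (9) and either alternative of (S2),

$$h\|x\|^2\le\langle x,(H\oplus\kappa)x\rangle\le2\|g\|\|x\|.$$

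With (10), this gives $\|x\|\le2\sqrt2/h\le\delta^2$.

The minority solves its systems exactly, by (S3). The plain average is therefore

$$d=(1-\delta)x+\delta^2g+\delta Yg=r+\zeta z+\delta Yg,$$

where $r\in U$ and $\zeta$ do not depend on $Y$, and $\|r\|,|\zeta|\le2\delta^2$.

We now choose $Y$ so that $d=9\delta^2d^\star$. Put $y=9\delta^2B^{-1}b-r$. Then $\langle y,b\rangle\ge\delta^2$ and $\|y\|\le11\delta^2$. Define

$$Y=\frac{yy^\top}{\delta\langle y,b\rangle}+a_2zz^\top,\qquad a_2=\frac{9\delta^2E_0/\beta-\zeta}{\delta\beta}.$$

Substitution gives $d=9\delta^2d^\star$. The first term of $Y$ has trace at most $121\delta$, and $0<a_2\le11\delta/\beta^2=1/11$. Hence $\operatorname{tr}Y\le121/500+1/11<2/5$, so Lemma 4 provides the required workers.

Lemma 3 now gives the stated trajectory, with

$$K=\frac{cE_0}{\beta^2}\ge\frac{\kappa\sigma}{726}\ge\frac{s\kappa}{21780}.$$

The right side exceeds 2, so $K\ge1+c_0s\kappa$. By (10) and (11), the variance is at most $\delta\kappa^2\le30\kappa^2/s$. ∎

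For the example in Section IV, consider exact local solves on this instance, and let $P=\operatorname{avg}A_i^{-1}$. From (6) and $A\preceq2(H\oplus\kappa)$,

$$A^{-1}\preceq P\preceq(H\oplus\kappa)^{-1}+\delta I\preceq(2+\delta\kappa)A^{-1}.$$

When $R=2$ and $n\ge\sqrt\kappa$, we have $\delta=O(\kappa^{-1/2})$. The Kantorovich inequality then gives $\Gamma=O(\sqrt\kappa)$.

### F. Proof of Theorem 5

*Part (a).* It suffices to give one instance forcing $\Gamma=\Omega(k)$ and another forcing $\Gamma=\Omega(\min\{\kappa,\sqrt\nu\})$.

For the first, give $H$ to every worker and let $g=\bar b$. The variance is zero and $E\ge2/3$. By (9), the common output $x$ satisfies

$$e:=\langle g,x\rangle=\|x\|_H^2\ge h\|x\|^2\ge he^2.$$

Every nonzero multiple of $x$ therefore has $\Gamma=E/e\ge\max\{1,2h/3\}$. Since $k=1+18h$, this is at least $k/28$.

For the second, let $c=\min\{\kappa,\sqrt\nu\}$. We may assume $c>1$. Divide the workers as evenly as possible between $\operatorname{diag}(1,1,c)$ and $\operatorname{diag}(1,c,1)$, and let $g=(1,1,1)$. The variance is at most $c^2\le\nu$, and $E\ge1$.

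The outputs are $(1,1,1/c)$ and $(1,1/c,1)$. If $d$ is a combination whose coefficients sum to $a$, then $|\langle g,d\rangle|\le3|a|$. The last two coordinates of $d$ sum to $a(1+1/c)$, and the corresponding entries of $A$ are at least $c/3$. Hence $\|d\|_A^2\ge ca^2/6$ and $\Gamma(d)\ge c/54$.

*Part (b).* Put $D=\min\{\kappa,\sqrt{s\nu}\}$. The right side of (2) is at most $k+2sD$. If $s\le15000$, or if $D\le24s$ (so that $sD\le24k$), the instances of part (a) suffice. Otherwise we construct an instance with $\Gamma=\Omega(sD)$. Together with the first instance above, this proves the claim.

The idea is to choose $b$ so that CG stalls on $H$ but terminates early on a small perturbation of $H$. Let $m$ be the least odd integer with $m\ge7\ln(8\kappa)$, so that $m+2\le R$. Define

$$\psi_j=\sum_{l>m/2}\binom ml y_j^l(1-y_j)^{m-l},\qquad y_j=\cos^2\frac{\pi j}{6R}.$$

This vector has three properties.

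- It is a cosine polynomial of degree at most $m$ in $2\pi j/(6R)$, and hence a sum of at most $m+1$ eigenvectors of $H$.
- We have $0\le\psi_j\le1$ and $\psi_j+\psi_{j+3R}=1$. Hence $\|\psi\|\ge\sqrt{6R}/2$, and $b_0=\psi/\|\psi\|$ satisfies $\langle b_0,\xi\rangle\ge1/\sqrt2$.
- For $|j|>2R$ we have $y_j\le1/4$, so $\psi_j\le(4y_j(1-y_j))^{m/2}\le(3/4)^{m/2}\le1/(8\kappa)$.

Obtain $b$ from $b_0$ by setting the coordinates $|j|>2R$ to zero and renormalizing. The removed part has norm at most $1/(4\kappa)$. Thus $\|b-b_0\|\le1/(2\kappa)$ and $\langle b,\xi\rangle\ge1/2$.

Let $Q$ be the planar rotation taking $b_0$ to $b$, and put $H'=QHQ^\top$. Then $\|H'-H\|\le2\kappa\|b-b_0\|\le1$, and $b$ is a sum of at most $m+1$ eigenvectors of $H'$.

Set $c=D/6$, so that $4\sigma\le c\le\kappa$. Give the majority $H\oplus c$ and the minority $(H'+\sigma I)\oplus1$. All spectra lie in $[1,\kappa]$. By (10) and (11), the variance is at most $\delta c^2\le30c^2/s\le\nu$. Take $g=b+\sqrt\delta\,z$.

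For a minority worker, $g$ is a sum of at most $m+2\le R$ eigenvectors, so CG is exact. Its output has $z$-coordinate $\sqrt\delta$, and $e_i\le2\delta$.

Write a majority worker's output as $x+\zeta z$, where $x\in\mathcal K_R(H,b)$. By (9),

$$h\|x\|^2+c\zeta^2\le e_i\le\|x\|+\sqrt\delta\,|\zeta|.$$

Cauchy–Schwarz gives $e_i\le1/h+\delta/c\le\delta^2$. It follows that $|\zeta|\le\delta/\sqrt c\le\delta^{3/2}/2$.

The plain average therefore satisfies

$$0<\langle g,d\rangle\le3\delta^2,\qquad \langle d,z\rangle\ge\delta^{3/2}/2.$$

Since $A$ is block diagonal with last entry at least $c/2$, we get $\|d\|_A^2\ge c\delta^3/8$. Also $\langle\xi,A\xi\rangle\le1+\delta(\sigma+1)\le3$, so $E\ge\langle b,\xi\rangle^2/3\ge1/12$. Combining these bounds,

$$\Gamma(d)\ge\frac{c\,\sigma}{864}=\Omega(sD).\qquad∎$$
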